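# Adaptive Preconditioning Is $\Theta(d^{1/4})$-Competitive on Arbitrary Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaGrad and one-sided Shampoo learn a preconditioner online. On the cube and the spectral-norm ball, respectively, they match the regret bound of the best fixed preconditioner of their shape up to a constant. McMahan and Streeter (2010) left open how well one can compete with the best preconditioner on an arbitrary feasible set. We show that the optimal worst-case competitive ratio in dimension $d$ over $T$ rounds is $\Theta(\min\{d^{1/4},\sqrt T/\log(2T)\})$. Two explicit deterministic algorithms attain it, improving the ratio $O(\sqrt d)$ obtained from an enclosing ellipsoid. The lower bound applies to every learner. Its proof reverses an argument of Yu et al. (2026), who derive martingale inequalities in the $\ell_1$ and nuclear norms from adaptive regret bounds. We also obtain the sharp counterpart of those inequalities for a general norm.

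**Keywords:** online convex optimization, adaptive preconditioning, competitive ratio, martingale inequalities, lower bounds

## 1 Introduction

Adaptive gradient methods were introduced to remove the need to choose a geometry in advance (McMahan and Streeter, 2010; Duchi et al., 2011). On a convex set $X\subset\mathbb R^d$, online gradient descent with a fixed preconditioner $H\succ0$ and a tuned step size has regret at most $D_H(\sum_t\|g_t\|_{H^{-1}}^2)^{1/2}$. Here $g_t$ are the gradients and $D_H$ is the diameter of $X$ in the norm induced by $H$. The best such guarantee in hindsight is

$$
\mathcal B_T:=\inf_{H\succ0}\;D_H\Big(\sum_{t=1}^T\|g_t\|_{H^{-1}}^2\Big)^{1/2}. \tag{1}
$$

An adaptive method tries to approach this value without knowing the gradients beforehand.

McMahan and Streeter measured success by a competitive ratio. They obtained constant ratios for boxes, against diagonal preconditioners, and for ellipsoids, against all preconditioners. They left open the design of competitive algorithms for arbitrary feasible sets that do not simply replace the set by an enclosing norm ball. That replacement gives the ratio $O(\sqrt d)$ by John's theorem. Later work treats further special geometries, such as the spectral-norm ball (An et al., 2025; Xie et al., 2025). To our knowledge, no better ratio has been stated for general sets, and no polynomial lower bound is known.

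> *On an arbitrary convex set, how close can an online learner come to the regret bound of the best preconditioner in hindsight?*

The answer is a factor $\Theta(d^{1/4})$. Our starting point is the analysis of sign-based optimizers by Yu et al. (2026). To control heavy-tailed noise, they run diagonal AdaGrad and one-sided Shampoo on the noise sequence and take expectations. This bounds the expected $\ell_1$ or nuclear norm of a martingale by a square function whose preconditioner is fitted to each sample path. The same step works on any symmetric convex set, so a competitive learner always certifies a martingale inequality. A martingale that violates the inequality therefore rules out all learners at once. We construct such a martingale, and we show that the trace inequality behind one-sided Shampoo also leads to a matching algorithm.

The paper makes three contributions.

- We give a $\sqrt3\,d^{1/4}$-competitive algorithm that needs no horizon and no gradient bound. For short horizons, a sign-type method is $O(\sqrt T/\log(2T))$-competitive in every dimension.
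- We prove that the smaller of these ratios is optimal up to an absolute constant, for all $d$ and $T$. The exponent $1/4$ remains necessary if an additive $o(\sqrt T)$ term is allowed.
- We determine, up to an absolute constant, the best constant in the associated martingale inequality for a general $d$-dimensional norm.

## 2 Related Work

**Adaptive preconditioners.** Gupta et al. (2017) give a common analysis of AdaGrad and the online Newton step. Xie et al. (2025) identify families of preconditioners with an algebraic structure that makes this analysis work. Matrix domains are studied further by An et al. (2025) and Jiang et al. (2026). A separate line chooses a minimax-optimal regularizer when the set of possible gradients is known beforehand (Srebro et al., 2011; Levy and Duchi, 2019). In (1), the feasible set has no special structure and the benchmark depends on the realized gradients.

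**Second-order regret bounds.** Regularizers that add gradient outer products to a multiple of the identity appear in the online Newton step (Hazan et al., 2007) and MetaGrad (van Erven and Koolen, 2016). Cutkosky and Orabona (2018) and Cutkosky (2020) prove full-matrix bounds that adapt to the comparator. Our first algorithm belongs to this family, and the new part of its analysis is the comparison with (1). John's ellipsoid is also a standard tool in linear bandits (Bubeck et al., 2012).

**Regret and martingales.** The equivalence between regret bounds and martingale inequalities is due to Rakhlin and Sridharan (2017). Foster et al. (2017) relate data-dependent regret to martingale decoupling. Liu and Zhou (2025) apply the equivalence to Euclidean heavy-tailed noise, and Yu et al. (2026) apply it to the $\ell_1$ and nuclear norms. Zhang and Lin (2026) treat martingales in a general norm by passing to John's ellipsoid.

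**Trees in Banach spaces.** Binary trees are the classical obstruction to martingale inequalities (Pisier, 1975). The non-reflexive spaces of cotype 2 and nontrivial type of Pisier and Xu (1987) already indicate that a dimension-free ratio is impossible, and they motivated our construction. The logarithm in our bounds is that of triangular truncation (Kwapień and Pełczyński, 1970). We control it by the usual dyadic decomposition of prefix sums, as in Dwork et al. (2010).

## 3 Upper Bounds: Ellipsoidal AdaGrad and Harmonic Sign Descent

This section fixes the setting and presents the two algorithms. Appendix A contains the proofs.

### 3.1 Notations and Assumptions

For $H\succeq0$, let $\|z\|_H^2=z^\top Hz$. The Frobenius and operator norms are $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$, and $e_1,e_2,\dots$ are the standard basis vectors. In round $t$, the learner chooses $x_t\in X$ and then observes an arbitrary $g_t\in\mathbb R^d$. Its regret is

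$$
\mathrm{Reg}_T:=\max_{u\in X}\sum_{t=1}^T\langle g_t,x_t-u\rangle .
$$

Our upper bounds extend to convex losses by taking $g_t$ to be a subgradient at $x_t$.

**Assumption 1 (Feasible set).** The set $X\subset\mathbb R^d$ is compact and convex, has nonempty interior, and is known to the learner.

Write

$$
K:=X-X,\qquad D_H:=\max_{z\in K}\|z\|_H,\qquad \|g\|_X:=\max_{z\in K}\langle g,z\rangle .
$$

**Definition 1 (Competitive ratio).** A learner is *$\kappa$-competitive* on $X$ at horizon $T$ if $\mathbb E[\mathrm{Reg}_T]\le\kappa\,\mathcal B_T$ for every fixed sequence $g_1,\dots,g_T$. The expectation is over the learner's randomness. Let $\kappa(d,T)$ be the supremum over $X\subset\mathbb R^d$ of the infimum of the achievable $\kappa$.

We will show that $\kappa(d,T)$ has the order of

$$
\phi(d,T):=\min\Big\{d^{1/4},\ \frac{\sqrt T}{\log_2(2T)}\Big\}.
$$

### 3.2 Regret Theory for Long Horizons

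The first algorithm uses the minimum-volume ellipsoid around $K$, through the following form of John's (1948) theorem.

**Lemma 1.** There is $P\succ0$ with $D_P\le1$ and $\operatorname{tr}(P^{-1}H)\le d\,D_H^2$ for every $H\succ0$.

> **Algorithm 1 (Ellipsoidal AdaGrad).** Take $x_1\in X$, $\lambda_0=0$ and $A_0=0$. In round $t$, play $x_t$ and observe $g_t$. If $g_t=0$, keep all variables unchanged. Otherwise set:
>
> 1. $\lambda_t=(\lambda_{t-1}^2+\|g_t\|_X^2)^{1/2}$.
> 2. $A_t=A_{t-1}+(\lambda_t-\lambda_{t-1})P+g_tg_t^\top/\lambda_t$.
> 3. $x_{t+1}=\arg\min_{x\in X}\|x-x_t+\eta A_t^{-1}g_t\|_{A_t}$.

**Theorem 1.** Under Assumption 1, Algorithm 1 with $\eta=\sqrt3\,d^{-1/4}$ satisfies, for every gradient sequence and every $T$,

$$
\mathrm{Reg}_T\le\sqrt3\,d^{1/4}\,\mathcal B_T .
$$

For comparison, a scalar adaptive step size in the metric $P$ guarantees regret $\sqrt{2d}\,\mathcal B_T$. Its usual bound does lose a factor of order $\sqrt d$ on the cube when all gradients lie along one axis. The usual bound for full-matrix AdaGrad loses the same factor on the Euclidean ball with isotropic gradients.

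**Remark 1 (The original formulation).** McMahan and Streeter choose matrices $Q_t\succeq0$ online to minimize the regret bound

$$
\frac12\sum_t\max_{z\in K}\|z\|_{Q_t}^2+\sum_t\|g_t\|^2_{(Q_1+\dots+Q_t)^{-1}} .
$$

Its offline infimum is $\sqrt2\,\mathcal B_T$. With $Q_t=\sqrt{2/3}\,d^{1/4}(A_t-A_{t-1})$, inequalities (4) and (5) below bound it by $\sqrt6\,d^{1/4}\mathcal B_T$. The ratio $\sqrt3\,d^{1/4}$ therefore holds in their formulation too.

**Remark 2 (Computation).** The matrix $P$ is computed once. If $X$ is the convex hull of listed points, the algorithm of Khachiyan (1996) finds in polynomial time a matrix satisfying Lemma 1 with $2d$ in place of $d$. After retuning $\eta$, this costs a factor $2^{1/4}$ in Theorem 1. Each round then needs two linear optimizations over $X$ and one projection.

### 3.3 Regret Theory for Short Horizons

Every learner is $\sqrt T$-competitive, because $\mathrm{Reg}_T\le\sum_t\|g_t\|_X\le\sqrt T\,\mathcal B_T$. The next method gains a logarithm over this bound, whatever the dimension. Put

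$$
a_j:=\frac1{2j+1}\quad(0\le j<T),\qquad Z:=\sum_{j=0}^{T-1}a_j .
$$

> **Algorithm 2 (Harmonic sign descent).** Set $u_\tau$ to one fixed point of $X$ for all $\tau\le0$. For $t=1,\dots,T$:
>
> 1. Play $x_t=Z^{-1}\sum_{j=0}^{T-1}a_ju_{t-1-j}$ and observe $g_t$.
> 2. Form the momentum $m_t=\sum_{i=1}^ta_{t-i}g_i$.
> 3. Choose $u_t\in\arg\min_{u\in X}\langle m_t,u\rangle$.

On the cube one can take $u_t=-\operatorname{sign}(m_t)$, and on the spectral-norm ball one can take minus the matrix sign. The method thus resembles Lion (Chen et al., 2023) and Muon (Jordan et al., 2024) with weight decay, with harmonic averages replacing the exponential ones.

**Theorem 2.** Under Assumption 1, Algorithm 2 satisfies, for every gradient sequence,

$$
\mathrm{Reg}_T\le\frac{16\sqrt T}{\log_2(2T)}\,\mathcal B_T .
$$

## 4 Lower Bounds: Arbitrary Learners and Arbitrary Norms

The results of this section are proved in Appendix B.

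### 4.1 The Optimal Competitive Ratio

**Theorem 3.** For all $d,T\ge1$, there is a centrally symmetric polytope $X\subset\mathbb R^d$ on which every $\kappa$-competitive learner has $\kappa\ge\phi(d,T)/280$. Consequently,

$$
\frac{\phi(d,T)}{280}\le\kappa(d,T)\le16\,\phi(d,T).
$$

The adversary is oblivious. The learner may be randomized, may use regularizers that are not quadratic, and may even play outside $X$. In particular, Theorem 3 and Remark 1 show that the optimal ratio in the formulation of McMahan and Streeter is $\Theta(d^{1/4})$.

Regret bounds often carry lower-order terms, so one may ask whether the loss could be moved into such a term. It cannot.

**Theorem 4.** There is an absolute constant $c>0$ such that, for all sufficiently large $d$, some centrally symmetric polytope $X\subset\mathbb R^d$ has the following property. Suppose that for each $T$ a learner guarantees

$$
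\mathbb E[\mathrm{Reg}_T]\le\kappa\,\mathcal B_T+h(T)\qquad\text{whenever }\max_t\|g_t\|_2\le2,
$$

where $h(T)=o(\sqrt T)$ may depend arbitrarily on $X$. Then $\kappa\ge c\,d^{1/4}/\sqrt{\log d}$.

### 4.2 Martingale Concentration in a General Norm

For a norm $\|\cdot\|$ on $\mathbb R^d$, define the square function

$$
\mathcal S_T:=\inf\Big\{\Big(\sum_{t=1}^T\|g_t\|_{H^{-1}}^2\Big)^{1/2}:\ H\succ0,\ \ \|g\|\le\|g\|_{H^{-1}}\text{ for all }g\Big\}.
$$

For the $\ell_1$-norm, diagonal matrices $H$ give $\mathcal S_T\le\sum_i(\sum_tg_{t,i}^2)^{1/2}$. For the nuclear norm and matrix-valued $g_t$, one-sided preconditioners give $\mathcal S_T\le\operatorname{tr}[(\sum_tg_tg_t^\top)^{1/2}]$. These are the quantities in Lemmas 3 and 4 of Yu et al. (2026), whose inequalities have the constant $2\sqrt2$.

**Corollary 1.** For every norm on $\mathbb R^d$ and every integrable martingale difference sequence,

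$$
\mathbb E\Big\|\sum_{t=1}^Tg_t\Big\|\le32\,\phi(d,T)\,\mathbb E[\mathcal S_T].
$$

For every $d$ and $T$, the statement is false if $32$ is replaced by a constant below $1/140$.

If $H$ is fixed in advance, the Euclidean inequality gives a dimension-free constant. The factor $d^{1/4}$ is the cost of choosing $H$ separately for each sample path.

## 5 How the Exponent $1/4$ Arises

### 5.1 Two Lower Estimates of the Benchmark

The optimal matrix in (1) can change irregularly as gradients arrive, and Algorithm 1 does not try to follow it. Its analysis uses only two increasing quantities that the benchmark controls.

**Lemma 2.** Let $G_T=\sum_{t\le T}P^{-1/2}g_tg_t^\top P^{-1/2}$. Then

$$
\lambda_T=\Big(\sum_{t\le T}\|g_t\|_X^2\Big)^{1/2}\le\mathcal B_T,\qquad \operatorname{tr}(G_T^{1/2})\le\sqrt d\,\mathcal B_T .
$$

The growth of the regularizer costs $O(\lambda_T/\eta)$, and the gradient steps cost $O(\eta\operatorname{tr}(G_T^{1/2}))$. Only the second term loses a factor $\sqrt d$. Balancing the two leaves $d^{1/4}$.

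### 5.2 From Martingales to Lower Bounds

The next lemma is the step used by Yu et al. (2026), following Rakhlin and Sridharan (2017).

**Lemma 3 (Regret implies concentration).** Let $X=-X$. Let $g_1,\dots,g_T$ be an integrable martingale difference sequence, independent of the learner's randomness. Then every learner satisfies

$$
\mathbb E[\mathrm{Reg}_T]=\mathbb E\max_{u\in X}\Big\langle\sum_{t=1}^Tg_t,u\Big\rangle .
$$

*Proof.* The point $x_t$ depends only on earlier gradients and the learner's randomness, so $\mathbb E\langle g_t,x_t\rangle=0$. By symmetry of $X$, the remaining term of the regret is the displayed maximum. ∎

It remains to find a martingale for which this maximum is much larger than $\mathcal B_T$.

**Lemma 4 (A hard martingale).** For all $d,T\ge1$, there are a polytope $X=-X$ satisfying Assumption 1 and a finitely valued martingale difference sequence such that

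$$
\mathbb E\max_{u\in X}\Big\langle\sum_{t=1}^Tg_t,u\Big\rangle\ge\frac{\phi(d,T)}{280}\,\mathbb E[\mathcal B_T]>0 .
$$

We describe the construction informally. Place nearly orthonormal vectors on a binary tree of depth $k$, and let $X$ be the symmetric convex hull of the signed sums along its branches. A random branch, with signed vectors $b_1,\dots,b_k$, forces regret of order $k$. We need near-orthogonality only for two branches at a time, and dimension $d\asymp k^2$ gives enough accuracy.

The inner products of a branch sum with $b_1,\dots,b_k$ form nearly a prefix of ones. Such vectors fit into an ellipsoid that gives a benchmark of $O(\sqrt k\log k)$. This proves a ratio of order $\sqrt k/\log k$, and Theorem 2 shows that $k$ rounds cannot give more.

To remove the logarithm, the adversary moves down the tree at random times and reveals the differences $b_j-b_{j-1}$. The difference sequence of a prefix has bounded Euclidean norm, so these rounds contribute only $O(\sqrt k)$ to the benchmark. The differences are not centered, but a slow drift along the current $b_j$ restores the martingale property. This drift carries nearly all of the regret and contributes little quadratic variation.

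## 6 Conclusion

The optimal competitive ratio against the best fixed preconditioner, in the worst case over convex sets, is $\Theta(\min\{d^{1/4},\sqrt T/\log(2T)\})$. For long horizons, increasing quadratic regularizers attain it, and no other learner improves its order. We leave open the factor $\sqrt{\log d}$ between Theorems 1 and 4 when an additive $o(\sqrt T)$ term is allowed. We also do not know whether $O(d^{1/4})$ is attainable in polynomial time when $X$ is accessible only through an oracle.

## Appendix A Analysis for the Upper Bounds

### A.1 Technical Lemmas

For $G\succeq0$ and $S\succ0$, the Cauchy–Schwarz inequality applied to $S^{1/2}$ and $S^{-1/2}G^{1/2}$ gives

$$
\operatorname{tr}(G^{1/2})\le\sqrt{\operatorname{tr}(S)\operatorname{tr}(S^{-1}G)}\le\tfrac12\operatorname{tr}(S)+\tfrac12\operatorname{tr}(S^{-1}G). \tag{2}
$$

*Proof of Lemma 1.* The set $\mathcal H=\{H\succeq0:D_H\le1\}$ is closed and convex. It is bounded because $K$ contains a ball, and it contains a positive definite matrix because $K$ is bounded. Let $P$ maximize $\log\det$ over $\mathcal H$. First-order optimality gives $\operatorname{tr}(P^{-1}(H-P))\le0$ for all $H\in\mathcal H$. Apply this to $H/D_H^2$. ∎

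*Proof of Lemma 2.* Fix $H\succ0$. Since $\|g\|_X\le D_H\|g\|_{H^{-1}}$, we have $\lambda_T\le D_H(\sum_t\|g_t\|_{H^{-1}}^2)^{1/2}$. Next apply (2) with $S=P^{-1/2}HP^{-1/2}$ and use Lemma 1:

$$
\operatorname{tr}(G_T^{1/2})\le\Big(\operatorname{tr}(P^{-1}H)\sum_t\|g_t\|_{H^{-1}}^2\Big)^{1/2}\le\sqrt d\,D_H\Big(\sum_t\|g_t\|_{H^{-1}}^2\Big)^{1/2}.
$$

Take the infimum over $H$ in both inequalities. ∎

The next lemma is the AdaGrad trace inequality (Duchi et al., 2011), adapted to our regularizer.

**Lemma A.1.** In Algorithm 1, every round with $g_t\ne0$ satisfies

$$
\|g_t\|_{A_t^{-1}}^2\le\operatorname{tr}(G_t^{1/2})-\operatorname{tr}(G_{t-1}^{1/2}).
$$

*Proof.* Put $g=P^{-1/2}g_t$ and $A=P^{-1/2}A_tP^{-1/2}$, so that $\|g_t\|_{A_t^{-1}}^2=g^\top A^{-1}g$. Since $\lambda_i\le\lambda_t$ for $i\le t$,

$$
A\succeq\lambda_tI+G_t/\lambda_t\succeq2G_t^{1/2}.
$$

Let $S=G_t^{1/2}+\varepsilon I$ with $\varepsilon>0$. Applying (2) to $G_{t-1}=G_t-gg^\top$ gives

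$$
\operatorname{tr}(G_{t-1}^{1/2})\le\operatorname{tr}(G_t^{1/2})+\tfrac12\varepsilon d-\tfrac12g^\top S^{-1}g .
$$

Moreover, $A+2\varepsilon I\succeq2S$ implies $g^\top(A+2\varepsilon I)^{-1}g\le\frac12g^\top S^{-1}g$. Combine these inequalities and let $\varepsilon\downarrow0$. ∎

We also need the classical bound on the Fourier partial sums of a square wave.

**Lemma A.2.** The function $\psi(\alpha)=\sum_{j=0}^{T-1}a_j\sin((2j+1)\alpha)$ satisfies $0\le\psi\le\pi/2$ on $[0,\pi]$.

*Proof.* Since $\psi(\pi-\alpha)=\psi(\alpha)$, it suffices to consider $[0,\pi/2]$. There $\psi(0)=0$ and $\psi'(\alpha)=\sin(2T\alpha)/(2\sin\alpha)$. On consecutive intervals of length $\pi/(2T)$, this derivative alternates in sign, starting positive. Its integrals over these intervals decrease in absolute value because $\sin\alpha$ increases. Hence $0\le\psi(\alpha)\le\psi(\pi/(2T))$. The inequality $\sin y\le y$ bounds the last value by $\pi/2$. ∎

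### A.2 Proof of Theorem 1

Zero gradients affect neither side, so we discard those rounds. Fix $u\in X$. Projection onto $X$ in the norm $\|\cdot\|_{A_t}$ does not increase the distance to $u$. Therefore

$$
\langle g_t,x_t-u\rangle\le\frac{\|x_t-u\|_{A_t}^2-\|x_{t+1}-u\|_{A_t}^2}{2\eta}+\frac\eta2\|g_t\|_{A_t^{-1}}^2 .
$$

Summing, and using $A_0=0$ and $x_t-u\in K$, gives

$$
\mathrm{Reg}_T\le\frac1{2\eta}\sum_t\max_{z\in K}\|z\|_{A_t-A_{t-1}}^2+\frac\eta2\sum_t\|g_t\|_{A_t^{-1}}^2 . \tag{3}
$$

**Regularization term.** For $z\in K$, we have $\|z\|_P\le1$ and

$$
\langle g_t,z\rangle^2\le\lambda_t^2-\lambda_{t-1}^2\le2\lambda_t(\lambda_t-\lambda_{t-1}).
$$

By the definition of $A_t$ and Lemma 2,

$$
\sum_t\max_{z\in K}\|z\|_{A_t-A_{t-1}}^2\le3\sum_t(\lambda_t-\lambda_{t-1})\le3\mathcal B_T . \tag{4}
$$

**Gradient term.** Lemmas A.1 and 2 give

$$
\sum_t\|g_t\|_{A_t^{-1}}^2\le\operatorname{tr}(G_T^{1/2})\le\sqrt d\,\mathcal B_T . \tag{5}
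$$

Thus (3) is at most $\big(\frac3{2\eta}+\frac{\eta\sqrt d}2\big)\mathcal B_T=\sqrt3\,d^{1/4}\mathcal B_T$. ∎

### A.3 Proof of Theorem 2

Set $g_t=0$ for $t\notin\{1,\dots,T\}$. For the analysis, extend the algorithm to $T<\tau\le2T-1$ by setting $m_\tau=\sum_{j=0}^{T-1}a_jg_{\tau-j}$ and choosing $u_\tau\in\arg\min_{u\in X}\langle m_\tau,u\rangle$. The same formula for $m_\tau$ holds when $1\le\tau\le T$.

Fix $u\in X$. Let $z_\tau=u_\tau-u\in K$ for $1-T\le\tau\le2T-1$, and let $z_\tau=0$ otherwise. The definitions of $x_t$ and $u_\tau$ give

$$
Z\sum_{t=1}^T\langle g_t,x_t-u\rangle=\sum_{t=1}^T\sum_{j=0}^{T-1}a_j\langle g_t,z_{t-1-j}\rangle,
$$

$$
\sum_{t=1}^T\sum_{j=0}^{T-1}a_j\langle g_t,z_{t+j}\rangle=\sum_{\tau=1}^{2T-1}\langle m_\tau,z_\tau\rangle\le0 .
$$

Subtracting the second expression from the first yields

$$
Z\sum_{t=1}^T\langle g_t,x_t-u\rangle\le\sum_{t=1}^T\langle g_t,y_t\rangle,\qquad y_t:=\sum_{j=0}^{T-1}a_j(z_{t-1-j}-z_{t+j}). \tag{6}
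$$

The map $z\mapsto y$ is a convolution on $\mathbb Z$. For $\omega\in[0,2\pi]$, its Fourier multiplier is

$$
\sum_{j=0}^{T-1}a_j\big(e^{-i(j+1)\omega}-e^{ij\omega}\big)=-2i\,e^{-i\omega/2}\,\psi(\omega/2),
$$

which has modulus at most $\pi$ by Lemma A.2. For any $H\succ0$, Parseval's identity applied to the coordinates of $H^{1/2}z_\tau$ gives

$$
\sum_t\|y_t\|_H^2\le\pi^2\sum_\tau\|z_\tau\|_H^2\le3\pi^2T\,D_H^2 .
$$

Apply Cauchy–Schwarz in (6) and minimize over $H$ to get $Z\,\mathrm{Reg}_T\le\pi\sqrt{3T}\,\mathcal B_T$. Finally,

$$
Z\ge\int_0^T\frac{dx}{2x+1}\ge\frac{\ln2}2\log_2(2T),\qquad \frac{2\sqrt3\,\pi}{\ln2}<16 . \qquad ∎
$$

## Appendix B Analysis for the Lower Bounds

### B.1 Technical Lemmas

The first lemma converts a factorization into a preconditioner.

**Lemma B.1.** Let $X=-X$ and $\Gamma=[g_1,\dots,g_T]$. Suppose that matrices $F_1,\dots,F_n$ are such that every $x\in X$ has a representation

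$$
\Gamma^\top x=\sum_iF_iy_i,\qquad\|y_i\|_2\le1 .
$$

Then $\mathcal B_T\le2\sum_i\|F_i\|_{\rm F}$. It suffices to check the hypothesis on a set whose symmetric convex hull is $X$.

*Proof.* The last assertion holds because the set of representable vectors is convex and symmetric. Discard the zero matrices $F_i$. If none remain, then $\Gamma=0$ and the claim is trivial.

Put $f=\sum_i\|F_i\|_{\rm F}$ and $c_i=\|F_i\|_{\rm F}/f$, and let $F=[F_1/\sqrt{c_1},\dots,F_n/\sqrt{c_n}]$. Then $\|F\|_{\rm F}=f$. Stacking the vectors $\sqrt{c_i}\,y_i$ gives $\Gamma^\top x=Fy$ with $\|y\|_2\le1$.

For $\varepsilon>0$, define

$$
C=FF^\top+\varepsilon I_T,\qquad H=\Gamma C^{-1}\Gamma^\top+\varepsilon I_d .
$$

Every matrix $N$ satisfies $N^\top(NN^\top+\varepsilon I)^{-1}N\preceq I$. With $N=F$, this gives $\|x\|_H^2\le1+\varepsilon\|x\|_2^2$ for $x\in X$. Since $K=2X$, we get $D_H\le2+O(\varepsilon)$. With $N=\Gamma C^{-1/2}$, it gives $\Gamma^\top H^{-1}\Gamma\preceq C$, and hence

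$$
\sum_t\|g_t\|_{H^{-1}}^2\le\operatorname{tr}(C)=f^2+\varepsilon T .
$$

Let $\varepsilon\downarrow0$. ∎

Fix an integer $k\ge1$ and put $\ell=\lfloor\log_2k\rfloor+1$. Define the *prefix patterns* in $\mathbb R^k$ by

$$
p^{(\tau)}=e_1+\dots+e_{\tau-1}-e_\tau\quad(1\le\tau\le k),\qquad p^{(k+1)}=e_1+\dots+e_k .
$$

Let $\mathcal P$ consist of these patterns and the zero vector.

**Lemma B.2.** There is a matrix $W$ with $k$ rows, each of Euclidean norm $\ell$, such that every $p\in\mathcal P$ equals $Wy$ for some $\|y\|_2\le1$. Also, with $p_0:=0$, every $p\in\mathcal P$ satisfies $\sum_{j=1}^k(p_j-p_{j-1})^2\le6$.

*Proof.* For each $i=0,\dots,\ell-1$, partition $\{1,\dots,k\}$ into consecutive blocks of length $2^i$, where the last block may be shorter. Let the columns of $W$ be the indicators of all these blocks, multiplied by $\sqrt\ell$. Each row has $\ell$ nonzero entries, so its norm is $\ell$.

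The prefix $\{1,\dots,j\}$ is a disjoint union of as many blocks as there are ones in the binary expansion of $j$. Since $k\le2^\ell-1$, this number is at most $\ell$ for $j=k$ and at most $\ell-1$ for $j<k$. Every pattern is therefore a signed sum of at most $\ell$ distinct block indicators, which proves the first claim.

The nonzero successive differences of a pattern form an initial segment of $(1,-2,1)$ or of $(-1,1)$. This proves the second claim. ∎

We now build the feasible set. Attach a vector $v_a\in\mathbb R^d$ to each sign string $a$ of length less than $k$, including the empty string. For $s\in\{\pm1\}^k$, define

$$
b_j(s)=s_j\,v_{(s_1,\dots,s_{j-1})},\qquad M_s=[b_1(s),\dots,b_k(s)],\qquad w_s=\sum_{j=1}^kb_j(s).
$$

Put $\rho=12k/\sqrt d$. Call the vectors $w_s$ and $\frac\rho2e_1,\dots,\frac\rho2e_d$ the *generators*, and let $X$ be their symmetric convex hull. This polytope satisfies Assumption 1.

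**Lemma B.3.** If $16k\le d$, the vectors $v_a$ can be chosen so that the following hold for every $s$.

1. $\|M_s\|_{\rm op}\le2$.
2. Every generator $x$ satisfies $M_s^\top x=p+r$ for some $p\in\mathcal P$ and $\|r\|_2\le\rho$. For $x=w_s$, one can take $p=p^{(k+1)}$.

*Proof.* Draw the $v_a$ independently from $N(0,I_d/d)$. We use the following Gaussian estimate (Davidson and Szarek, 2001, Theorem II.13). If $V$ has $n\le d$ independent columns with this law, then with probability at least $1-2e^{-\theta^2/2}$ all its singular values lie within $(\sqrt n+\theta)/\sqrt d$ of $1$.

For a pair $s,s'$, let the columns of $V$ be the vectors at the distinct nodes of the two branches. There are at most $2k$ columns. Take $\theta=\sqrt{6k}$. Since $2\cdot4^ke^{-3k}<1$, some realization satisfies the estimate for all pairs. In this realization, all singular values are within $4\sqrt{k/d}\le1$ of $1$. Hence

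$$
\|V\|_{\rm op}\le2,\qquad\|V^\top V-I\|_{\rm op}\le12\sqrt{k/d}.
$$

Write $M_s=VE$ and $w_{s'}=Vc$. Here the columns of $E$ are distinct signed basis vectors, and $\|c\|_2=\sqrt k$. Part 1 follows. Moreover,

$$
M_s^\top w_{s'}=E^\top c+E^\top(V^\top V-I)c,
$$

and the second term has norm at most $\rho$.

Let $\tau$ be the first index at which $s$ and $s'$ differ, with $\tau=k+1$ if they are equal. The branches share their $j$th node exactly when $j\le\tau$. Thus $(E^\top c)_j$ equals $s_js_j'$ for $j\le\tau$ and zero otherwise, so $E^\top c=p^{(\tau)}$. For the generators $\frac\rho2e_i$, take $p=0$ and use part 1. ∎

### B.2 Proof of Lemma 4 and Theorem 3

Set

$$
k=\Big\lfloor\min\Big\{\frac{\sqrt d}{24},\ \frac T{\log_2^2(2T)}\Big\}\Big\rfloor .
$$

If $k=0$, then $\phi(d,T)<\sqrt{24}$. Take $X$ to be the unit $\ell_1$-ball, let $g_1=\pm e_1$ with equal probabilities, and let all other gradients vanish. The maximum in Lemma 4 equals $1$ and $\mathcal B_T=2$, so the lemma holds.

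Assume now that $k\ge1$. Then

$$
16k\le d,\qquad\rho\le\tfrac12,\qquad k\ell^2\le T,\qquad\sqrt k\ge\phi(d,T)/\sqrt{48}. \tag{7}
$$

Fix the vectors from Lemma B.3 and the corresponding polytope $X$.

**The martingale.** Let $q=k/T$. Draw $s$ uniformly from $\{\pm1\}^k$, and independently draw i.i.d. Bernoulli$(q)$ variables $\xi_1,\dots,\xi_T$. Write $b_j=b_j(s)$ and $b_0=0$. Define

$$
J_t=\min\{k,\ \xi_1+\dots+\xi_t\},\qquad g_t=b_{J_t}-b_{J_{t-1}}+q\,\mathbf 1\{J_{t-1}<k\}\,b_{J_{t-1}}, \tag{8}
$$

with $J_0=0$. Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$ and $s_1,\dots,s_{J_t}$. Then $g_t$ is $\mathcal F_t$-measurable.

If $J_{t-1}=k$, then $g_t=0$. If $J_{t-1}=j<k$, then conditionally on $\mathcal F_{t-1}$ the sign $s_{j+1}$ is uniform and independent of $\xi_t$. So $b_{j+1}$ has conditional mean zero, and

$$
\mathbb E[g_t\mid\mathcal F_{t-1}]=q(0-b_j)+qb_j=0 .
$$

Thus $(g_t)$ is a martingale difference sequence.

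**The sum is large.** Telescoping (8) gives

$$
\sum_tg_t=b_{J_T}+q\sum_t\mathbf 1\{J_{t-1}<k\}\,b_{J_{t-1}} .
$$

By Lemma B.3, $\langle b_j,w_s\rangle\ge1-\rho\ge\frac12$ for all $j\ge1$. Therefore

$$
\max_{u\in X}\Big\langle\sum_tg_t,u\Big\rangle\ge\frac12\Big(\mathbf 1\{J_T\ge1\}+q\sum_t\mathbf 1\{1\le J_{t-1}<k\}\Big).
$$

Since $\xi_t$ is independent of $J_{t-1}$, the second term in parentheses has the same expectation as

$$
\sum_t\xi_t\,\mathbf 1\{1\le J_{t-1}<k\}=(J_T-1)_+ .
$$

The expression in parentheses thus has expectation $\mathbb E[J_T]$. The variable $N=\sum_t\xi_t$ has mean $k$ and variance at most $k$, so

$$
\mathbb E[J_T]=k-\tfrac12\mathbb E|N-k|\ge k-\tfrac12\sqrt k\ge k/2 .
$$

We conclude that

$$
\mathbb E\max_{u\in X}\Big\langle\sum_tg_t,u\Big\rangle\ge\frac k4 . \tag{9}
$$

**The benchmark is small.** Fix any realization and put $e_0=0\in\mathbb R^k$. Let $\Delta,R\in\mathbb R^{T\times k}$ have $t$th rows

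$$
(e_{J_t}-e_{J_{t-1}})^\top\qquad\text{and}\qquad\mathbf 1\{J_{t-1}<k\}\,e_{J_{t-1}}^\top,
$$

respectively. By (8), $\Gamma^\top=(\Delta+qR)M_s^\top$. For a generator $x$, Lemma B.3 then gives

$$
\Gamma^\top x=\Delta p+qRp+(\Delta+qR)r,\qquad p\in\mathcal P,\quad\|r\|_2\le\rho .
$$

We write each term as $F_iy_i$ with $\|y_i\|_2\le1$, where $F_i$ does not depend on $x$.

- The vector $\Delta p$ is supported on the at most $k$ rounds in which $J_t$ increases. Each difference $p_j-p_{j-1}$ occurs in it at most once, so $\|\Delta p\|_2\le\sqrt6$ by Lemma B.2. Take $F_1$ to be $\sqrt6$ times the coordinate projection onto these rounds. Then $\|F_1\|_{\rm F}\le\sqrt{6k}$.
- Take $F_2=qRW$, with $W$ from Lemma B.2. Each row of $RW$ is zero or a row of $W$. By (7), $\|F_2\|_{\rm F}\le q\ell\sqrt T=k\ell/\sqrt T\le\sqrt k$.
- Take $F_3=\rho(\Delta+qR)$. Since $\|\Delta\|_{\rm F}\le\sqrt{2k}$ and $q\|R\|_{\rm F}\le k/\sqrt T\le\sqrt k$, we have $\|F_3\|_{\rm F}\le\frac12(\sqrt2+1)\sqrt k$.

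The three bounds sum to less than $5\sqrt k$. Lemma B.1 now gives

$$
\mathcal B_T\le10\sqrt k\qquad\text{for every realization}. \tag{10}
$$

By (9), the gradients are not almost surely all zero, so Lemma 2 gives $\mathbb E[\mathcal B_T]>0$. Combining (7), (9) and (10),

$$
\frac{\mathbb E\max_{u\in X}\langle\sum_tg_t,u\rangle}{\mathbb E[\mathcal B_T]}\ge\frac{\sqrt k}{40}\ge\frac{\phi(d,T)}{280}.
$$

This proves Lemma 4.

For Theorem 3, run a $\kappa$-competitive learner on this martingale. Averaging its guarantee gives $\mathbb E[\mathrm{Reg}_T]\le\kappa\,\mathbb E[\mathcal B_T]$. Lemmas 3 and 4 force $\kappa\ge\phi(d,T)/280$. The upper bound on $\kappa(d,T)$ follows from Theorems 1 and 2. ∎

### B.3 Proof of Theorem 4

Take $k=\lfloor\sqrt d\log_2d\rfloor$, with $d$ large enough that $3600k\le d$. Use the polytope from Lemma B.3. Then

$$
\ell+\rho\le13\log_2d,\qquad\rho\le\sqrt k/5 .
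$$

Let $T=nk$, and divide the rounds into $k$ phases of length $n$. In phase $j$, set $g_t=\sigma_tv_{(s_1,\dots,s_{j-1})}$, where the $\sigma_t$ are independent uniform signs. Let $Y_j$ be the sum of the signs in this phase, and set $s_j=1$ if $Y_j\ge0$ and $s_j=-1$ otherwise. This defines a martingale difference sequence with $\|g_t\|_2\le2$ and

$$
\sum_tg_t=\sum_{j=1}^k|Y_j|\,b_j(s).
$$

Hölder's inequality gives $\mathbb E|Y_j|\ge(\mathbb EY_j^2)^{3/2}/(\mathbb EY_j^4)^{1/2}\ge\sqrt{n/3}$. Apply Lemma 3, bound the maximum below by its value at $w_s$, and use Lemma B.3:

$$
\mathbb E[\mathrm{Reg}_T]\ge\sum_j\mathbb E|Y_j|-\rho\,\mathbb E\Big(\sum_jY_j^2\Big)^{1/2}\ge\Big(\frac1{\sqrt3}-\frac15\Big)k\sqrt n\ge\frac{\sqrt{kT}}3 .
$$

For each realization, $\Gamma^\top=RM_s^\top$, where each row of $R$ is now a signed basis vector. Lemma B.1 with $F_1=RW$ and $F_2=\rho R$ gives

$$
\mathcal B_T\le2(\ell+\rho)\sqrt T\le26\sqrt T\log_2d .
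$$

The assumed guarantee therefore implies $\sqrt k/3\le26\,\kappa\log_2d+h(T)/\sqrt T$. Letting $n\to\infty$ yields

$$
\kappa\ge\frac{\sqrt k}{78\log_2d}\ge\frac{c\,d^{1/4}}{\sqrt{\log d}} . \qquad ∎
$$

### B.4 Proof of Corollary 1

Let $X$ be the unit ball of the dual norm, so that $\|g\|=\max_{u\in X}\langle g,u\rangle$. The condition $\|\cdot\|\le\|\cdot\|_{H^{-1}}$ is equivalent to $\max_{x\in X}\|x\|_H\le1$, that is, to $D_H\le2$. The objective in (1) is invariant under scaling of $H$, so $\mathcal B_T=2\mathcal S_T$.

Run whichever of Algorithms 1 and 2 has the smaller guarantee. In Algorithm 2, break ties by minimum Euclidean norm, which makes the iterates measurable. Lemma 3 then gives

$$
\mathbb E\Big\|\sum_tg_t\Big\|\le16\,\phi(d,T)\,\mathbb E[\mathcal B_T]=32\,\phi(d,T)\,\mathbb E[\mathcal S_T].
$$

For sharpness, take the martingale from Lemma 4 and the norm whose dual unit ball is the polytope in that lemma. ∎
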